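# Convex hull results for constant capacity lot-sizing with sales on shared machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Flow cover inequalities are known to give the convex hull of certain single-item constant capacity lot-sizing sets with stock bounds and unrestricted sales. We ask whether they still do so when several items compete for machines that can each make one item per period. Assuming that every upper stock bound exceeds the current and the preceding lower bound, we show that the answer is decided by a divisibility condition on the bounds. It holds, for instance, for arbitrary constant bounds $a\le 0<b$. If all items satisfy it, the single-item flow covers give the convex hull of the multi-item set, even when the setups are linked by an arbitrary integral generalized polymatroid. For any fixed rational capacity and bounds that violate it, the single-item convex hulls can fail for two items on parallel machines, and optimization is strongly NP-hard when the numbers of items and machines are part of the input. A similar dichotomy holds for path flow sets with upper bounds only and setups on all inflows and outflows, when only the inflow setups are shared.

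**Keywords** Multi-item lot-sizing · Lot-sizing with sales · Flow cover inequalities · Convex hull · Gross substitutes

**Mathematics Subject Classification** 90C11 · 90B30

## 1 Introduction

We investigate what remains of the convex hull results of Wolsey and Yaman [17] when several of their sets compete for the same setups. Inside a multi-item model, one normally expects single-item descriptions to give only a relaxation. For lot-sizing driven by prices they can give the convex hull, and we determine when.

We write $[k,t]=\{k,\dots,t\}$, $v(T)=\sum_{j\in T}v_j$ and $v_{1t}=v([1,t])$, and $e_j$ is a unit vector. The *profile* of an item consists of a capacity $c>0$ and finite stock bounds $a_t,b_t$ for $t\in[1,n]$. Congruences are modulo $c$. We put $a_0=b_0=0$ and assume, except in Sect. 5, that

$$\max\{a_{t-1},a_t\}<b_t\qquad t\in[1,n].\tag{1}$$

The item has a set $M_t$ of production arcs in period $t$. Let $M_U=\bigcup_{t\in U}M_t$ and $M=M_{[1,n]}$. The single-item set $Y$ consists of the solutions with integer $z$ of

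$$s_t=s_{t-1}+x(M_t)-y_t,\quad a_t\le s_t\le b_t,\quad y_t\ge0\qquad t\in[1,n],\tag{2}$$

$$0\le x_j\le cz_j,\quad z_j\le1\qquad j\in M,\tag{3}$$

where $s_0=0$. The variables $x,y,s,z$ represent production, sales, stocks and setups. It is convenient to add a period $n+1$ with $M_{n+1}=\emptyset$, $s_{n+1}=a_{n+1}=b_{n+1}=a_n$ and $y_{n+1}=s_n-a_n$.

For an interval $I=[k+1,t]\subseteq[1,n+1]$, let $w_I=b_t-a_k$ and $\lambda_I=c-(w_I\bmod c)$. If $T\subseteq M_I$, then $x(T)-y(I)\le\min\{cz(T),w_I\}$. Interpolating between integer values of $z(T)$ gives the flow cover inequalities

$$x(T)-y(I)\le\lambda_I\left\lfloor\frac{w_I}{c}\right\rfloor+(c-\lambda_I)z(T)\qquad T\subseteq M_I.\tag{4}$$

Now take items $Y^1,\dots,Y^m$, each with its own profile and arcs, and a polytope $Q$ in the unit cube of all the setup variables. We study

$$Y(Q)=\{(x,y,s,z)\in Y^1\times\dots\times Y^m:\ z\in Q\}.$$

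In the main example the arcs are partitioned into *machines*. A machine is a set $S$ of arcs of one period, at most one per item, and $Q$ is given by the *machine constraints* $z(S)\le1$. More generally $Q$ may be an integral generalized polymatroid [6]. This allows integer lower and upper bounds on $z(S)$ for all $S$ in a laminar family, so one can also limit the number of setups per week and in total.

**Definition 1** A *run* is a sequence $\sigma_k\le\dots\le\sigma_t$, with $0\le k<t\le n$, such that $a_u\le\sigma_u\le b_u$ for all $u$, $\sigma_k\in\{a_k,b_k\}$ and $\sigma_t\in\{a_t,b_t\}$. The profile is *regular* if $\sigma_k\equiv\sigma_t$ for every run that

- starts at an upper bound, meaning $\sigma_k=b_k$ and $k\ge1$, or
- ends at a lower bound, meaning $\sigma_t=a_t$ and $t\le n-1$.

A run is a stock trajectory without sales between two bounds. Roughly, regularity says that a partial batch is needed only to go from a lower bound to an upper bound.

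If $0\ge a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$, the runs in question are constant, so the profile is regular whatever the residues. It is also regular if the $a_t$ are multiples of $c$, the $b_t$ are congruent to each other and $\max_t a_t<\min_t b_t$. On the other hand, a fixed demand $a_t-a_{t-1}>0$ with $t<n$ destroys regularity unless it is a multiple of $c$.

The closest earlier work is the following.

1. Padberg et al. [15] showed that flow covers give the convex hull of the constant capacity single node flow set with inflows only. Loparic et al. [11] treated uncapacitated lot-sizing with sales. For one item and one arc per period, Wolsey and Yaman [17] proved that (2)–(4) describe $\operatorname{conv}(Y)$ when $a_t=0$ and the $b_t$ are congruent. They conjectured the same for constant bounds $a<0<b$.
2. For several items, Miller and Wolsey [12] gave integral formulations of discrete lot-sizing with backlogging or safety stocks, where every batch is full. Anily et al. [1] gave a tight linear program for joint setups under conditions on the costs. Here the lot sizes are continuous and the objective is an arbitrary linear function.
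3. Indivisible goods can be allocated by prices when they are gross substitutes for every buyer [3, 10], and this condition is essentially necessary [8]. It is equivalent to $\mathrm M^\natural$-concavity [7]. We borrow this principle, with items as buyers and setups as goods. Our task is to find out when it applies and which inequalities result.

We prove the following:

1. if all profiles are regular and $Q$ is an integral generalized polymatroid, then (2)–(4) and $z\in Q$ describe $\operatorname{conv}(Y(Q))$ (the case of one item includes the conjecture of [17]);
2. for nonincreasing bounds as above and machine constraints, optimization reduces to one minimum cost flow problem of linear size;
3. for every fixed rational profile that is not regular, the single-item convex hulls do not suffice on parallel machines, and optimization is strongly NP-hard;
4. for the set $X_\le$ of [17] with shared inflow setups, the same dichotomy holds with congruence of the $b_t$ in place of regularity. If outflow setups are shared too, single node flow sets already give an NP-hard problem.

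## 2 Optimizing over $Y$ for given setups

### 2.1 The greedy solution

For $U\subseteq[1,n+1]$, let $\kappa(U)$ be the sum of $w_I$ over the maximal intervals $I$ of $U$. Equivalently,

$$\kappa(U)=\sum_{t\in U}(a_t-a_{t-1})+\sum_{t\in U:\,t+1\notin U}(b_t-a_t),$$

so $\kappa$ is submodular. Every solution of (2) satisfies $x(M_U)-y(U)\le\kappa(U)$. For $T\subseteq M$ and $L\subseteq[1,n+1]$, define

$$r_{T,L}(z)=\min_{U\subseteq L}\{\kappa(U)+cz(T\setminus M_U)\}.$$

We split the objective by sorting its coefficients, a device also used for linked mixing sets in [4]. After eliminating $s$ and adding a multiple of the equation $x(M)-y_{1,n+1}=a_n$, any linear function of $(x,y,s)$ has nonnegative coefficients on all $x_j$ and $-y_t$. Up to a constant it therefore equals

$$\sum_{l=1}^{\ell}\gamma_l\,\bigl(x(T_l)-y(L_l)\bigr),\qquad\gamma\ge0.\tag{5}$$

Here the pairs $(T_l,L_l)$ grow from $(\emptyset,\emptyset)$, one arc or one period at a time, to $(T_\ell,L_\ell)=(M,[1,n+1])$. Write $r_l=r_{T_l,L_l}$.

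**Proposition 1** *For $z\in\{0,1\}^M$ one has $r_\ell(z)\le a_n$. If equality holds, there is a point $(x,y,s,z)\in Y$ with $x(T_l)-y(L_l)=r_l(z)$ for all $l$.*

*Proof* The inequality follows by taking $U=[1,n+1]$. The function $\kappa(U)+cz(T\setminus M_U)$ is submodular on the lattice of triples $(T,L,U)$ with $U\subseteq L$. Hence $r_{T,L}(z)$ is submodular in $(T,L)$, and it vanishes at $(\emptyset,\emptyset)$. The greedy algorithm [5] gives $(x,y)$ with $x(T)-y(L)\le r_{T,L}(z)$ for all $(T,L)$ and with equality on the chain.

Singletons give $x_j\le cz_j$ and $y_t\ge0$. The pair $(M\setminus\{j\},[1,n+1])$ gives $x_j\ge0$, because $r$ is nondecreasing in $T$. Put $s_t=x(M_{[1,t]})-y_{1t}$. The pairs $(M_I,I)$ with $I=[1,t]$ and $I=[t+1,n+1]$ give $s_t\le b_t$ and $a_n-s_t\le a_n-a_t$. ∎

### 2.2 Decomposition into blocks

From now on $q$ denotes a vector in $\mathbb R^{n+1}_+$ with $q_{n+1}=0$. Let

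$$\phi_L(q)=\max_{U\subseteq L}\{cq(U)-\kappa(U)\}.$$

Then $r_{T,L}(z)=cz(T)-\phi_L(q)$ for $q_t=z(T\cap M_t)$.

Let $U_0$ be an inclusionwise minimal minimizer of $\kappa$ over the subsets of $L$. We call the maximal intervals of $L\setminus U_0$ *blocks*. For a block $J$ and $U\subseteq J$, put

$$\kappa_J(U)=\kappa(U_0\cup U)-\kappa(U_0)\ge0,\qquad\psi_J(q)=\max_{U\subseteq J}\{cq(U)-\kappa_J(U)\}.$$

Submodularity gives $\kappa(U\cup U_0)\le\kappa(U)$ for all $U\subseteq L$. As distinct blocks are not adjacent, it follows that

$$\phi_L(q)=cq(U_0)-\kappa(U_0)+\sum_J\psi_J(q).\tag{6}$$

Fix a block $J=[p+1,p']$. Let $\alpha=b_p$ if $p\in U_0$ and $\alpha=a_p$ otherwise. Let $\beta=a_{p'}$ if $p'+1\in U_0$ and $\beta=b_{p'}$ otherwise. Then $\kappa_J$ is computed like $\kappa$, with $\alpha$ in place of $a_p$ and $\beta$ in place of $b_{p'}$. For $k\in[p,p'-1]$ and $t\in J$, define

$$\hat a_k=\max\{\alpha,a_{p+1},\dots,a_k\},\qquad\hat b_t=\min\{b_t,\dots,b_{p'-1},\beta\}.$$

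For $k<t$, the difference $\hat b_t-\hat a_k$ is the least value of $\kappa_J$ on an interval of $J$ containing $[k+1,t]$. Together with $a_k\le b_k$, this gives

$$\hat a_k\le\hat b_t\qquad\text{whenever }k\le t.\tag{7}$$

For $U\subseteq J$, let $\hat\kappa(U)$ be the sum of $\hat b_t-\hat a_k$ over the maximal intervals $[k+1,t]$ of $U$. Then $\hat\kappa\le\kappa_J$, and $\hat\kappa$ is submodular by (7). The function $\kappa_J$ is nonnegative and submodular, hence subadditive. So enlarging the intervals of $U$ gives a set $U'$ with $U\subseteq U'\subseteq J$ and $\kappa_J(U')\le\hat\kappa(U)$. Consequently

$$\psi_J(q)=\max_{U\subseteq J}\{cq(U)-\hat\kappa(U)\}.\tag{8}$$

Regularity enters the convex hull proof only through the next lemma, which is proved in the Appendix.

**Lemma 1** *Suppose that the profile is regular.*

(i) *If $\alpha\equiv\beta$, all values of $\hat\kappa$ are multiples of $c$.*

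(ii) *If $\alpha\not\equiv\beta$, then $\kappa_J=\kappa$ on the subsets of $J$. With $K=[p,\min\{p',n\}-1]$, one has $\hat a_k\equiv\alpha$, $\hat b_t\equiv\beta$ and $\hat a_k<\hat b_t$ for all $k\in K$ and $t\in J$. Moreover*

$$\psi_J(q)=\Bigl(\max_{t\in J}(cq_{1t}-\hat b_t)-\min_{k\in K}(cq_{1k}-\hat a_k)\Bigr)^+.\tag{9}$$

*In both cases, if $q$ is integer and $\psi_J(q)>0$, then $\psi_J(q)\equiv\alpha-\beta$.*

## 3 Convex hull results for regular profiles

All profiles in this section are regular. For a function $F$ of 0–1 vectors, $\overline F$ denotes its concave envelope on the unit cube. For distinct $i,j$ with $z_i=z_j=0$, let

$$\Delta_{ij}F(z)=F(z+e_i)+F(z+e_j)-F(z+e_i+e_j)-F(z).$$

We use two known facts.

**Fact 1** ([16], see [14, Theorem 3.3]) A finite function $F$ of 0–1 vectors is $\mathrm M^\natural$-concave if and only if all $\Delta_{ij}F(z)$ are nonnegative and, for all distinct $i,j,k$ with $z_i=z_j=z_k=0$, the minimum of $\Delta_{ij}F(z)$, $\Delta_{ik}F(z)$, $\Delta_{jk}F(z)$ is attained at least twice.

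**Fact 2** If $F$ and $F'$ are $\mathrm M^\natural$-concave and $F$ is finite, then $\overline{F+F'}=\overline F+\overline{F'}$. This is Murota's intersection theorem [13, Theorem 8.17], applied to all linear perturbations of $F$. One may take $F'$ equal to $0$ on the integer points of an integral generalized polymatroid and to $-\infty$ elsewhere.

### 3.1 The setups are gross substitutes

Sums of $\mathrm M^\natural$-concave functions need not be $\mathrm M^\natural$-concave. What saves the sum arising from (5) is that two periods, once they interact, are interchangeable further along the chain.

**Lemma 2** *Let $q$ be integer and $t,u\in[1,n]$. If*

$$\phi_L(q+e_t+e_u)+\phi_L(q)>\phi_L(q+e_t)+\phi_L(q+e_u),\tag{10}$$

*then $\phi_{L'}(q'+e_t)=\phi_{L'}(q'+e_u)$ for all $L'\supseteq L$ and $q'\ge q$.*

*Proof* We may assume $t\ne u$. By (6) and (10), $t$ and $u$ lie in the same block $J$. For nonempty $P\subseteq J$, let

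$$H(P)=\max\{cq(U)-\kappa(U):P\subseteq U\subseteq L\}.$$

For a large integer $\nu$ we have $\phi_L(q+\nu\sum_{v\in P}e_v)=H(P)+c\nu|P|$, and $\psi_J$ is positive at this point. By (6) and Lemma 1, the residue of $H(P)$ does not depend on $P$.

As $\phi_L$ is nondecreasing, (10) implies that $\phi_L(q+e_t+e_u)$ exceeds both $\phi_L(q+e_t)$ and $\phi_L(q+e_u)$. It is therefore attained by a set containing $t$ and $u$, and

$$H(\{t,u\})+2c=\phi_L(q+e_t+e_u)>\phi_L(q+e_t)\ge H(\{t\})+c.$$

Thus $0\le H(\{t\})-H(\{t,u\})<c$, and the two values are equal. In the same way $H(\{u\})=H(\{t,u\})$.

Let $W$ attain $H(\{t,u\})$. If $U\subseteq L'$ contains $t$ or $u$, then $cq(U\cap W)-\kappa(U\cap W)\le cq(W)-\kappa(W)$. Hence

$$\kappa(U\cup W)-\kappa(U)\le\kappa(W)-\kappa(U\cap W)\le cq(W\setminus U).$$

So in evaluating $\phi_{L'}$ at any vector that is at least $q$, the set $U\cup W$ is at least as good as $U$. Only sets containing both or neither of $t,u$ need be considered, and the claim follows. ∎

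**Proposition 2** *For every $\gamma\ge0$, the function $\sum_l\gamma_lr_l$ is $\mathrm M^\natural$-concave on $\{0,1\}^M$.*

*Proof* If $z$ has support $R$, then $r_{T,L}(z)=r_{T\cap R,L}(1,\dots,1)$. So $\Delta^l_{ij}:=\Delta_{ij}r_l(z)\ge0$ by submodularity in $T$. This number is zero unless $i,j\in T_l$. In that case it is the difference between the two sides of (10) for the set $L_l$, the vector $(z(T_l\cap M_t))_t$ and the periods of $i$ and $j$. Both the set and the vector grow with $l$.

Take three arcs $1,2,3$ outside $R$. If all their $\Delta^l_{ij}$ vanish, there is nothing to prove. Otherwise let $l_0$ be the first index at which one is positive, say $\Delta^{l_0}_{12}>0$.

Let $l\ge l_0$. By Lemma 2, $r_l(z+e_1)=r_l(z+e_2)$ and $r_l(z+e_1+e_3)=r_l(z+e_2+e_3)$, so $\Delta^l_{13}=\Delta^l_{23}$. If $\Delta^l_{13}>0$, the same argument for arcs $1$ and $3$ gives $\Delta^l_{12}=\Delta^l_{23}$. Therefore

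$$\Delta^l_{13}=\Delta^l_{23}\le\Delta^l_{12}\qquad\text{for all }l.$$

Summing with weights $\gamma_l$ and using Fact 1 completes the proof. ∎

### 3.2 Rounding

We next relate the envelopes $\overline r_{T,L}$ to the flow covers. We round cumulative sums with one random shift, in the spirit of [2].

**Proposition 3** *Every solution of (2)–(4) satisfies $x(T)-y(L)\le\overline r_{T,L}(z)$ for all $T$ and $L$.*

*Proof* List the arcs of $T$ in order of their periods, followed by the other arcs. Let $Z_j$ be the sum of the $z$-values up to and including arc $j$. For $\theta$ uniform in $[0,1)$, put

$$z^\theta_j=\lfloor Z_j+\theta\rfloor-\lfloor Z_j-z_j+\theta\rfloor.$$

Then $z^\theta$ is a 0–1 vector with mean $z$. Let $q_t=z(T\cap M_t)$ and $q^\theta_t=z^\theta(T\cap M_t)$. For every interval $I$, we have $q^\theta(I)\in\{\lfloor q(I)\rfloor,\lceil q(I)\rceil\}$. In particular, a weak inequality between $q(I)$ and an integer remains true for $q^\theta(I)$.

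Let $\omega_t=cq_t-x(T\cap M_t)+y_t\ge0$. For all sets $U$ and intervals $I$,

$$\omega(U)\ge cq(U)-\kappa(U),\qquad\omega(I)\ge\mathbb E\,(cq^\theta(I)-w_I)^+.\tag{11}$$

The first inequality follows from $x(M_U)-y(U)\le\kappa(U)$. For the second, $x(T\cap M_I)-y(I)$ is bounded by $cq(I)$, by $w_I$ and by (4), and the least of these bounds equals $\mathbb E\min\{cq^\theta(I),w_I\}$. Now consider a block $J$.

*Case 1: $\alpha\equiv\beta$.* Let $U_J$ maximize $cq(U)-\kappa_J(U)$. By (8), $\hat\kappa(U_J)=\kappa_J(U_J)$ and $U_J$ maximizes $cq(U)-\hat\kappa(U)$. A set maximizes this supermodular function if and only if no subset or superset is better. As $\hat\kappa$ couples only consecutive periods, it suffices to test adding or removing one interval $I$. By Lemma 1 (i), each test compares $q(I)$ with an integer. So $U_J$ remains optimal for every $q^\theta$, and

$$\mathbb E\,\psi_J(q^\theta)=cq(U_J)-\kappa_J(U_J).$$

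*Case 2: $\alpha\not\equiv\beta$.* Let $t$ and $k$ attain the maximum and the minimum in (9) for $q$. By the congruences in Lemma 1 (ii), they do so for every $q^\theta$. If $k\ge t$, then $\psi_J(q^\theta)=0$. Otherwise choose an interval $I$ with $[k+1,t]\subseteq I\subseteq J$ and $w_I=\hat b_t-\hat a_k$. Then $\psi_J(q^\theta)\le(cq^\theta(I)-w_I)^+$. Either way, $\mathbb E\,\psi_J(q^\theta)\le\omega(J)$ by (11).

Let $U^*$ be the union of $U_0$ and the sets $U_J$ of Case 1. By (6) and (11),

$$\mathbb E\,\phi_L(q^\theta)\le cq(U^*)-\kappa(U^*)+\sum_{J\text{ in Case 2}}\omega(J)\le\omega(L)\le cz(T)-x(T)+y(L).$$

Hence $\overline r_{T,L}(z)\ge\mathbb E\,r_{T,L}(z^\theta)\ge x(T)-y(L)$. ∎

### 3.3 The convex hull

**Theorem 1** *Suppose that every item has a regular profile satisfying (1), and that $Q$ is an integral generalized polymatroid. Then $\operatorname{conv}(Y(Q))$ is described by $z\in Q$ and the constraints (2)–(4) of the individual items.*

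*Proof* These constraints define a polytope containing $Y(Q)$, and we may assume that it is nonempty. Take any linear objective. Up to a constant, it is a term $fz$ plus one expression (5) for each item $i$. Let its maximum over the polytope be $v$, attained at a point with setup vector $\tilde z$. On 0–1 vectors define

$$F(z)=fz+\sum_i\sum_l\gamma^i_lr^i_l(z^i),\qquad D(z)=\sum_i\bigl(a^i_n-r^i_{\ell_i}(z^i)\bigr)\ge0.$$

Let $\mu>0$. Up to a constant, $F-\mu D$ is obtained from $F$ by increasing each $\gamma^i_{\ell_i}$ by $\mu$. The conditions of Fact 1 are preserved by adding linear functions and by summing functions of disjoint sets of variables. So by Proposition 2, $F-\mu D$ and all partial sums of its terms are $\mathrm M^\natural$-concave.

Applying Fact 2 one term at a time, the envelope of $F-\mu D$ is the sum of the envelopes of its terms. Proposition 3 and the equations $x(M)-y_{1,n+1}=a_n$ of the items then give

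$$\overline{F-\mu D}\,(\tilde z)\ge v.$$

Since $\tilde z\in Q$, a further application of Fact 2 gives an integer $z\in Q$ with $F(z)-\mu D(z)\ge v$. There are finitely many 0–1 vectors, so for large $\mu$ this forces $D(z)=0$. By Proposition 1, $z$ extends to a point of $Y(Q)$ of value $F(z)\ge v$. ∎

For a given $I$, a most violated inequality (4) is obtained with $T=\{j\in M_I:x_j>(c-\lambda_I)z_j\}$. So with rational regular profiles and machine constraints, one can optimize over $Y(Q)$ in polynomial time. Requiring full batches, $x_j=cz_j$, on any set of arcs defines a face, so the theorem also covers discrete lot-sizing with regular profiles.

For constant bounds $a\le0<b$, the inequalities (4) with $n+1\in I$ are redundant. With $a<0$, one item and one arc per period, the others give the description conjectured in [17].

**Corollary 1** *Suppose that each item satisfies (1), $0\ge a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$. Under machine constraints, linear optimization over $Y(Q)$ reduces to a minimum cost flow problem with $O(mn+\sum_i|M^i|)$ arcs.*

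*Proof* Every $z$ is feasible for the items, so $D=0$ and it suffices to maximize $F$. For these bounds, $\kappa(U)\ge w_I$ for each nonempty subset $U$ of an interval $I$. Hence

$$r_l(z)=cz(T_l)-\sum_I\bigl(cz(T_l\cap M_I)-w_I\bigr)^+,$$

where $I$ ranges over the maximal intervals of $L_l$. The sets $T_l\cap M_I$, over all $l$, form a laminar family, and each step of the chain creates at most one new term. Each term, interpolated between integers, is convex with at most three pieces. Send the setups from the machines up the forest of this family, representing each distinct term by at most three parallel arcs. ∎

## 4 Profiles that are not regular

Call a face $G$ of a single-item convex hull a *switch* on arcs $1,2,3$ if its projection on $(z_1,z_2,z_3)$ is the segment joining $(1,1,0)$ and $(0,0,1)$. On a switch, $z_1=z_2=1-z_3$.

**Lemma 3** *If a profile is not regular, the sets $M_t$ can be chosen so that $\operatorname{conv}(Y)$ has a switch with arcs $2$ and $3$ in the same period.*

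*Proof* We first find a face and periods $\tau,\tau'$ whose production is constrained only by (3) and

$$x(M_\tau)=d-\xi,\qquad x(M_{\tau'})=d'+\xi,\qquad0\le\xi\le\varepsilon,\tag{12}$$

where $d,d',\varepsilon>0$ and $d'\not\equiv0$.

Suppose that a run starting at an upper bound violates regularity, and take a shortest such run $\sigma_k,\dots,\sigma_t$. Let $u$ minimize $b_u$ over $[k+1,t]$. If $b_u<\sigma_t$, then $(\sigma_k,b_u,\dots,b_u)$ on $[k,u]$ and $(\max\{b_u,\sigma_v\})_{v\in[u,t]}$ are shorter runs starting at upper bounds, and one of them violates regularity. So $b_u\ge\sigma_t$, and we may take $\sigma_{k+1}=\dots=\sigma_t$. Put no arcs in periods $[k+2,t]$, and fix

$$s_{k-1}=a_{k-1},\qquad s_t=\sigma_t,\qquad y_k=\dots=y_t=0.$$

This gives (12) with $\tau=k$, $\tau'=k+1$, $d=b_k-a_{k-1}$, $d'=\sigma_t-b_k$ and $\varepsilon=b_k-a_k$.

Otherwise take a shortest violating run ending at a lower bound. The symmetric argument, with $u$ maximizing $a_u$ over $[k,t-1]$, allows us to take $\sigma_k=\dots=\sigma_{t-1}$. Put no arcs in periods $[k+1,t-1]$, and fix

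$$s_k=\sigma_k,\qquad s_{t+1}=b_{t+1},\qquad y_{k+1}=\dots=y_{t+1}=0.$$

This gives (12) with $\tau=t+1$, $\tau'=t$, $d=b_{t+1}-a_t$, $d'=a_t-\sigma_k$ and $\varepsilon=b_t-a_t$.

In both cases, give the earlier and later periods enough arcs, all set up, to follow any trajectory within the bounds. By adding arcs in $\tau$ and $\tau'$ with flow fixed at $c$, we may assume $0<d\le c$ and $0<d'<c$. Let the remaining arcs be $0,1\in M_\tau$ and $2,3\in M_{\tau'}$, and fix $z_0=1$. With $\delta=\min\{\varepsilon,d,c-d'\}>0$, minimize over this face

$$x_0+x_2+(d-\delta/2)z_1+z_2+(1+d'+\delta/2)z_3.$$

As $d'>0$, we need $z_2+z_3\ge1$. The possibilities are:

| $(z_1,z_2,z_3)$ | least $x_0+x_2$ | least cost minus $(d+d'+1)$ |
|---|---|---|
| $(1,1,0)$ | $d'$ | $-\delta/2$ |
| $(0,0,1)$ | $d-\delta$ | $-\delta/2$ |
| $(0,1,0)$ | $d+d'$ | $0$ |
| $(1,0,1)$ | $0$ | $0$ |
| $(0,1,1)$ | $d-\delta$ | $1-\delta/2$ |
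| $(1,1,1)$ | $0$ | $1$ |

So the optimal face is a switch. ∎

**Theorem 2** *Fix a profile that satisfies (1) and is not regular. Consider the sets $Y(Q)$ with machine constraints in which all items have this profile.*

(i) *There is an instance with two items in which $\operatorname{conv}(Y^1)\times\operatorname{conv}(Y^2)$, intersected with the machine constraints, is strictly larger than $\operatorname{conv}(Y(Q))$.*

(ii) *If the profile is rational, linear optimization is strongly NP-hard when the items and machines are part of the input.*

*Proof* All items are copies of the set of Lemma 3. Each arc not mentioned below has a machine of its own.

(i) Mark the second item by primes, and take the machines $\{1,1'\}$ and $\{2,3'\}$. Consider the face of the intersection on which both items lie in their switches and both machine constraints are tight. On the switches these two equations read $z_1+z_1'=1$ and $z_1=z_1'$. So the face is nonempty and has $z_1=1/2$ throughout.

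(ii) We reduce from three-dimensional matching [9] on $V_1\times V_2\times V_3$. The elements of $V_1\cup V_2$ are machines in period $\tau$, and those of $V_3$ are machines in period $\tau'$. For each triple $(v_1,v_2,v_3)$, create two items, the second marked by primes. Put arc $1$ on $v_1$, arc $1'$ on $v_2$ and arc $2'$ on $v_3$, and add a machine $\{2,3'\}$.

If both items lie in their switches and this last machine is used, then $z_1=z_1'=z_2'$, and both common values are possible. So a perfect matching exists if and only if some point of $Y(Q)$ has all items in their switches and all the listed machines used. To test this, give each item a fixed rational objective that is maximized exactly on its switch, and add one unit for each listed machine used. The coefficients are bounded independently of the instance. ∎

## 5 Results for sets with setups on inflows and outflows

Let $N_1^+\subseteq\dots\subseteq N_n^+$ and $N_1^-\subseteq\dots\subseteq N_n^-$ be sets of inflow and outflow arcs, and let $N=N_n^+\cup N_n^-$. The period of an arc is the first $t$ at which it appears. The set $X_\le$ of [17] is given by

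$$x(N_t^+)-x(N_t^-)\le b_t\quad t\in[1,n],\qquad0\le x\le cz,\qquad z\in\{0,1\}^N.$$

We now take such sets as items. Each machine consists either of inflow arcs or of outflow arcs, and an arc is *shared* if its machine contains another arc.

Suppose that $b_t\bmod c=\rho$ for all $t$. By [17, Theorem 1], $\operatorname{conv}(X_\le)$ is obtained by adding flow cover inequalities. By [17, Propositions 2 and 3], it is also the projection of the polytope

$$\begin{gathered}u(N_t^+)-u(N_t^-)-v(N_t^-)\le\lfloor b_t/c\rfloor\quad t\in[1,n],\\ v(N)\le1,\qquad u+v\le z\le1,\qquad u,v\ge0,\end{gathered}\tag{13}$$

where $x_j=cu_j+\rho v_j$ for inflows and $x_j=cu_j+(c-\rho)v_j$ for outflows. Integer solutions of (13) give points of $X_\le$.

**Theorem 3** *Consider items of the form $X_\le$ linked by machine constraints.*

(i) *If only inflow arcs are shared and the $b_t$ of each item are congruent, the single-item convex hulls and the machine constraints give the convex hull.*

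(ii) *For fixed $c,b_1,\dots,b_n$ with the $b_t$ not all congruent, the conclusions of Theorem 2 hold, even if only inflow arcs are shared.*

(iii) *If both kinds of arcs are shared, the conclusions of Theorem 2 hold for $n=1$ and any fixed $c$ and $b_1\not\equiv0$.*

*Proof* (i) Take a linear objective. For an outflow arc we may set $z_j=1$ or $z_j=u_j+v_j$, according to the sign of its coefficient. What remains of the systems (13) and the machine constraints is a circulation problem. There is a root, and each item has path nodes $1,\dots,n$ and one extra node.

- The root sends at most one unit to each inflow machine, which sends $z_j$ to a node for each of its arcs $j$.
- That node sends $u_j$ to the path node of its period, $v_j$ to the extra node and the rest to the root.
- For an outflow arc $j$, the path node of its period sends $u_j+v_j\le1$ to a node that passes $v_j$ to the extra node and $u_j$ to the root.
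- The extra node sends at most one unit to the root.
- Path node $t$ sends a possibly negative flow of at most $\lfloor b_t/c\rfloor$ to path node $t+1$, or to the root if $t=n$.

All finite bounds are integers, so there is an integer optimal solution.

(ii) Let $b_t\not\equiv b_{t+1}$. Make constraint $t+1$ tight and let $\xi$ be the slack in constraint $t$. Use inflow and outflow arcs with flow fixed at $c$ to make the other constraints redundant and to shift these two right hand sides. The free inflow arcs of periods $t$ and $t+1$ then satisfy (12) with $0<d\le c$, $0<d'<c$ and $\varepsilon=d$. The rest of Sect. 4 applies unchanged.

(iii) Using arcs fixed at $c$, reduce the constraint to $x_2+x_3-x_1\le b$ with $0<b<c$. Maximize

$$2x_2+x_3-x_1-\tfrac{c-b}{2}z_1-\bigl(b+\tfrac c2\bigr)z_2-\tfrac b2z_3.$$

The maximum of $2x_2+x_3-x_1$ is $bz_3$ if $z_2=0$, is $2b$ if $(z_1,z_2)=(0,1)$, and is $b+c$ if $(z_1,z_2)=(1,1)$. So the optimal value is $b/2$, attained exactly at $(1,1,0)$ and $(0,0,1)$. This is a switch. In the proof of Theorem 2, copies of arc $1$ share machines only with each other, so that proof applies. ∎

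## 6 Final remarks

For regular profiles, Theorem 1 shows that dualizing the machine constraints leaves no duality gap. It also shows that the optimal profit is a concave function of an integer limit on the total number of setups, wherever the problem is feasible.

Theorem 2 uses parallel machines. With a single machine in each period, regularity is still sufficient, but it is no longer necessary, for example because some bounds may be out of reach. We have not determined the exact condition in that case. Our results also leave open the models with upper bounds on sales and those in which an item's capacity depends on the machine.

## Appendix: Proof of Lemma 1

If $J=\{n+1\}$, then $\alpha\le\beta=a_n<b_n$. So $\alpha=\beta$ and (i) holds. Assume from now on that $p<n$, and let $g=\min\{p',n\}$, so that $K=[p,g-1]$. If $p'=n+1$, then (7) gives $\hat a_n=\hat b_n=\beta=a_n$. In all cases $\hat b_g=\beta\in\{a_g,b_g\}$. By (7), $a_u\le\hat a_u\le\hat b_u\le b_u$ for $u\in[p+1,p'-1]$.

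If $\hat b_t\ne\beta$, then $\hat b_t=\hat b_{t'}=b_{t'}$ for some $t'\in[t,g-1]$, and $\hat b_{t'},\dots,\hat b_g$ is a run starting at an upper bound. If $k\in K$ and $\hat a_k\ne\alpha$, then $\hat a_k=\hat a_{k'}=a_{k'}$ for some $k'\in[p+1,k]$, and $\hat a_p,\dots,\hat a_{k'}$ is a run ending at a lower bound. By regularity, $\hat b_t\equiv\beta$ for $t\in J$ and $\hat a_k\equiv\alpha$ for $k\in K$. Together with $\hat a_n=\beta$ when $p'=n+1$, this proves (i).

Now let $\alpha\not\equiv\beta$. The run $\alpha,\hat b_{p+1},\dots,\hat b_g$ neither starts at an upper bound nor ends at a lower bound in the sense of Definition 1. So $p\notin U_0$, and $p'+1\in U_0$ is possible only if $p'=n$. In that case $\{n+1\}$ would be a maximal interval of $U_0$ with $w_{\{n+1\}}=0$, contrary to the minimality of $U_0$. Hence $\kappa_J=\kappa$ on the subsets of $J$.

Suppose that $\hat b_t\le\hat a_k$ for some $k\in K$ and $t\in J$. Their residues differ, so $\alpha\le\hat b_t<\hat a_k\le\beta$. With $t'$ and $k'$ as above, (7) gives $t'<k'$. Then $(\max\{b_{t'},\hat a_u\})_{u\in[t',k']}$ is a run from $b_{t'}$ to $a_{k'}$ that violates regularity. So $\hat a_k<\hat b_t$.

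Finally consider (8). A maximal interval $\{n+1\}$ of $U$ contributes zero and can be dropped. After that, filling a gap $[t+1,k]$ between two intervals of $U$ changes $\hat\kappa(U)$ by $\hat a_k-\hat b_t<0$ and does not decrease $q(U)$. So the maximum is attained by the empty set or by one interval $[k+1,t]$ with $k\in K$. Pairs with $k\ge t$ give negative values in (9), so (9) follows.

The last assertion of the lemma follows from (8) in case (i) and from (9) in case (ii). ∎
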